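\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Adaptive minimax estimation of baseline regions from $p$--values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression function equals its baseline value on an unknown region and exceeds it elsewhere, and $m$ responses are sampled at each of $n$ covariate values. For one covariate, Sen, Banerjee and Michailidis (2010) showed that a stump fitted to $p$--values estimates the end of this region consistently when both $m$ and $n$ grow. We let the data choose the height of the stump and prove a finite-sample risk bound. It holds for every $m\ge1$, needs no smoothness of the regression function, and covers convex regions in any dimension $q$. Consistency of their threshold estimate is a special case. For $q\ge2$ and a departure from the baseline of order $\gamma$, we show that the minimax risk is of order $n^{-2/(q+1)}+(mn)^{-2/(4\gamma+q+1)}$. A single estimator attains this rate, with no logarithmic loss and no knowledge of $\gamma$, the baseline value or the error distribution. For fixed $q$ it is computable in polynomial time. Matching bounds are also obtained for departures that do not follow a power law.
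\end{abstract}

\section{Introduction and Problem Formulation}

Many responses are unaffected by a stimulus until it becomes strong enough. A drug may be inactive below some dose, and the delay in a queue may be insensitive to a light load. When several drugs are combined, or several streams of traffic share a server, the threshold becomes the boundary of a region. The experimenter wants to find this region but seldom knows how quickly the response rises outside it.

Formally, let $\mu$ be a measurable function on $[0,1]^q$ with
\begin{equation}\label{model}
\mu(x)=\tau_0\ \mbox{ for }x\in S_0,\qquad \mu(x)>\tau_0\ \mbox{ for }x\notin S_0 .
\end{equation}
We observe
\begin{equation}\label{data}
Y_{ij}=\mu(X_i)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where the errors have mean zero and the $X_i$ are i.i.d.\ with law $P_X$ and density $p_X$. The budget is $N=mn$. The loss of an estimate $\hat S$ is $P_X(\hat S\sd S_0)$, the mass of the symmetric difference. We consider two cases.
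\begin{itemize}
\item \emph{Threshold case:} $q=1$, $S_0=[0,d^0]$, and $p_X$ is arbitrary.
\item \emph{Convex case:} $q\ge2$, $S_0$ is closed and convex, and $p_X\le K$. The bound $K$ is known, as it is when the experimenter chooses the design.
\end{itemize}

Sen, Banerjee and Michailidis (2010), henceforth SBM, treated the threshold case. They test $\mu(X_i)=\tau_0$ at each design point and fit a stump with levels $1/2$ and $0$ to the $p$--values. Their main result, Theorem 2.1, is that the break point is consistent as $m,n\to\infty$. Mallik, Sen, Banerjee and Michailidis (2011) extended the method to unreplicated data by kernel smoothing. For a cusp of order $\gamma$, Mallik, Banerjee and Sen (2013) obtained a limit law and the rate $n^{-1/(2\gamma+1)}$, using a bandwidth that depends on $\gamma$. Other estimators for one covariate are studied by Vogt and Dette (2015) and by Hu\v{s}kov\'a, Neumeyer and Selk (2026).

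The closest work to ours is that of Mallik, Banerjee and Woodroofe (2013), henceforth MBW. They take $q=2$ and assume that $\mu-\tau_0$ grows at least like $\dist(x,S_0)^\gamma$. With $m$ growing polynomially in $n$ they obtain the rate $\max\{n^{-2/3},m^{-1/(2\gamma)}\}$. This reaches $N^{-2/(4\gamma+3)}$ only at the allocation $m\asymp n^{4\gamma/3}$, which requires knowing $\gamma$. For unreplicated data on a grid they obtain the slower rate $N^{-1/(2\gamma+2)}$. For $q\ge3$ they note that consistency persists and leave computation open.

Two neighboring problems are better understood. When $\mu$ jumps at the boundary, the exponent $2/(q+1)$ is classical; see Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995) and Brunel (2013). The planar exponent $2/(4\gamma+3)$ occurs for density level sets in Polonik (1995) and Tsybakov (1997), and Tsybakov (2004) adapts to an unknown margin in classification. The margin conditions in those papers require the function to spend little mass near the level of interest. In (\ref{model}) it equals that level on the whole target set.

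This paper replaces the consistency theorem of SBM by a risk bound for arbitrary $\mu$, $m$ and $q$. In the convex case the bound leads to the minimax rate
\begin{equation}\label{rate}
n^{-2/(q+1)}+N^{-2/(4\gamma+q+1)}
\end{equation}
for every allocation $(m,n)$, and one estimator attains it for all $\gamma$. In the plane, (\ref{rate}) improves on the rate of MBW whenever $m=o(n^{4\gamma/3})$, and it is of order $N^{-2/(4\gamma+3)}$ already for $m=1$. We know of no earlier rates for the problem with a gradual departure when $q\ge3$.

We combine several existing ideas. Penalization by code length follows Barron and Cover (1991). The height of the stump is chosen by the method of Lepski (1990), in the form of Goldenshluger and Lepski (2011). Our candidate sets are relatives of the wedgelets of Donoho (1999) and the decorated trees of Binev, Cohen, Dahmen and DeVore (2014). Coding each cell relative to its parent, which saves a logarithm, was used for smooth boundaries by Chandrasekaran, Wakin, Baron and Baraniuk (2009). We show that such a code, with splitting in the manner of Birman and Solomjak (1967), approximates every convex set from inside at the optimal cost.

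Section 2 presents the procedure and the main theorem for known $\tau_0$. Section 3 treats unknown $\tau_0$, and Section 4 determines the minimax rates. Section 5 discusses extensions and limitations. The proofs are in the Appendix.

\section{The $p$--value procedure: the known $\tau_0$ case}

Let $Z_i\in[0,1]$ be an exact or approximate $p$--value for the hypothesis $\mu(X_i)=\tau_0$, such that the pairs $(X_i,Z_i)$ are i.i.d. Put $\nu_m(x)=E(Z_1\mid X_1=x)$. For example, with $N(0,\sigma^2)$ errors and $\bar Y_i$ the mean response at $X_i$,
\begin{equation}\label{normal}
Z_i=1-\Phi\left(\frac{\sqrt m(\bar Y_i-\tau_0)}{\sigma}\right),\qquad
\nu_m(x)=1-\Phi\left(\frac{\sqrt m(\mu(x)-\tau_0)}{\sqrt2\,\sigma}\right).
\end{equation}

A stump with levels $1/2$ and $0$ aims at the set $\{\nu_m>1/4\}$, which for fixed $m$ is in general larger than $S_0$. A stump with levels $1/2$ and $1/2-\lambda$ aims at $\{\nu_m>1/2-\lambda/2\}$. In the example this set decreases to $S_0$ as $\lambda\downarrow0$, whatever $m$ is. The price is an effective sample size of $n\lambda^2$. We therefore fit stumps of several heights and compare them.

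Let $n\ge4$ and $J_n=\max\{1,\lfloor\log_2(\sqrt n/\log n)\rfloor\}$. The heights are $\Lambda=\{2^{-1},\dots,2^{-J}\}$, where $1\le J\le J_n$; the default is $J=J_n$. We use a family $\mathcal A$ of candidate sets, a penalty $L\ge0$ on $\mathcal A$, and a known nonincreasing function $\rho$, which satisfy one of the following conditions.
\begin{itemize}
\item[(A1)] We are in the threshold case, $\mathcal A=\{[0,d]:0\le d\le1\}$, and $L\equiv\rho\equiv0$.
\item[(A2)] $\mathcal A$ is finite, $\sum_{A\in\mathcal A}e^{-L(A)}\le1$, and for every $\lambda\in\Lambda$ there is $A_\lambda\in\mathcal A$ with
\begin{equation}\label{approx}
A_\lambda\subset S_0,\qquad P_X(S_0\setminus A_\lambda)+\frac{L(A_\lambda)}{n\lambda^2}\le\rho(\lambda).
\end{equation}
\end{itemize}
Section 2.1 verifies (A2) in the convex case with $\rho(\lambda)=C_qK(n\lambda^2)^{-2/(q+1)}$. Write $\Pn$ for the empirical measure of the $X_i$, and set
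\[
r(\lambda)=\rho(\lambda)+\frac{\log(1/\lambda)}{n\lambda^2}.
\]
The procedure, with upper level $a=1/2$, has three steps.
\begin{enumerate}
\item For each $\lambda\in\Lambda$, let $\hat A_\lambda$ minimize over $A\in\mathcal A$ the criterion
\begin{equation}\label{crit}
\sum_{i:X_i\in A}(Z_i-a)^2+\sum_{i:X_i\notin A}(Z_i-a+\lambda)^2+5L(A).
\end{equation}
\item Measure the disagreement of each fit with the fits of smaller height by
\[
D(\lambda)=\max_{\lambda'\in\Lambda,\ \lambda'\le\lambda}
\{\Pn(\hat A_\lambda\sd\hat A_{\lambda'})-270\,r(\lambda')\}_+ .
\]
\item Let $\hat\lambda$ minimize $G(\lambda)=D(\lambda)+270\,r(\lambda)+L(\hat A_\lambda)/n$, and put $\hat S=\hat A_{\hat\lambda}$.
\end{enumerate}

The risk depends on $\nu_m$ through two quantities. With $g=1/2-\nu_m$, let
\begin{equation}\label{omega}
\omega(\lambda)=P_X\{x\notin S_0:g(x)<3\lambda/4\},\qquad
b=\int_{S_0}|g|\,dP_X+\int_{S_0^c}(-g)_+\,dP_X .
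\end{equation}
The first is the mass on which the signal is weak relative to $\lambda$. The second measures miscalibration of the $p$--values, and vanishes in (\ref{normal}).

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, under (A1) or (A2) and with no condition on $\nu_m$,
\[
E\,P_X(\hat S\sd S_0)\le C\Big[\min_{\lambda\in\Lambda}\{\omega(\lambda)+r(\lambda)\}+2^Jb\Big].
\]
\end{theorem}

\begin{cor}\label{cons}
In both the threshold case and the convex case:
\begin{enumerate}
\item[(i)] If $J=1$ and $\nu_m\to\frac12 1_{S_0}$ pointwise, then $E\,P_X(\hat S\sd S_0)\to0$ as $m,n\to\infty$.
\item[(ii)] If $J=J_n$, $m$ is fixed, $\nu_m=1/2$ on $S_0$ and $\nu_m<1/2$ elsewhere, then $E\,P_X(\hat S\sd S_0)\to0$ as $n\to\infty$.
\end{enumerate}
\end{cor}

Indeed, $r(\lambda)\to0$ for each fixed $\lambda$. In (i), $\omega(1/2)$ and $b$ tend to zero by dominated convergence. In (ii), $b=0$ and $\omega(\lambda)\downarrow0$ as $\lambda\downarrow0$.

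{\bf Remark:} Under (A1) with $J=1$, the endpoint of $\hat S$ is exactly the estimator of SBM with levels $1/2$ and $0$. If $p_X$ is bounded below near $d^0$, part (i) gives its consistency under their hypotheses. Part (ii) removes the need for growing replication. It applies, for instance, to the $Z_i$ of (\ref{normal}) whenever the errors are conditionally independent and symmetric, even if they are heteroscedastic and $\sigma$ is misspecified.

\subsection{Candidate sets for convex regions}

Let $q\ge2$. We take dyadic cubes to be half-open, except at the boundary of $[0,1]^q$, so that each generation partitions $[0,1]^q$. For a cube $Q$ with side $\ell$ and center $x_Q$, and for $y=(y_0,\dots,y_q)\in\mathbb R^{q+1}$, define
\[
f_{Q,y}(x)=\ell^{1-q}\Big\{y_0+\ell^{-1}\sum_{i=1}^q y_i(x_i-x_{Q,i})\Big\}.
\]
Every affine function has exactly one such representation for each $Q$. Write $\|y\|=\max_i|y_i|$, and let $C_0$ be a sufficiently large constant depending only on $q$.

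A \emph{labelled tree} has root $[0,1]^q$, and each of its nodes is either a leaf or has all its $2^q$ dyadic children. Every node has volume at least $1/(C_0n)$ and carries $2q$ labels $z^1,\dots,z^{2q}\in\mathbb Z^{q+1}$ with $\|z^k\|\le C_0n$. The tree generates the set
\[
A=\bigcup_{Q\ {\rm leaf}}\{x\in Q:f_{Q,z^k}(x)\le0\mbox{ for all }k\}.
\]
If $Q'$ is a child of $Q$, the \emph{forecast} of its $k$th label is the real vector $\hat z$ with $f_{Q',\hat z}=f_{Q,z^k}$. At the root the forecasts are zero. A label $z$ with forecast $\hat z$ has cost
\begin{equation}\label{cost}
(2q+6)\log\big(2+\min\{\|z\|,\|z-\hat z\|\}\big).
\end{equation}
Let $\mathcal A$ consist of all generated sets. Let $L(A)$ be the least total cost of the labels of a tree that generates $A$. We write $|\cdot|$ for volume.

\begin{prop}\label{tree}
This family has the following properties.
\begin{enumerate}
\item[(i)] $\sum_{A\in\mathcal A}e^{-L(A)}\le1$.
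\item[(ii)] There is a constant $C_q$ such that, for every closed convex $S\subset[0,1]^q$ and every $\eta\in[1/n,1]$, some $A\in\mathcal A$ satisfies
\[
A\subset S,\qquad |S\setminus A|+\eta L(A)\le C_q\,\eta^{2/(q+1)} .
\]
\item[(iii)] For fixed $q$, a minimizer of (\ref{crit}) and its penalty can be computed in $O(n^{4q(q+1)+1})$ operations on real numbers.
\end{enumerate}
\end{prop}

For $\lambda\in\Lambda$ we have $1\le n\lambda^2\le n$. Taking $\eta=1/(n\lambda^2)$ therefore gives (A2) with the stated $\rho$. We always use this family in the convex case.

\section{The Case of an Unknown $\tau_0$}

Suppose now that the $\epsilon_{ij}$ are i.i.d.\ and independent of the design, and that neither their law nor $\tau_0$ is known. We replace the test against $\tau_0$ by a comparison with another design point. Put $n'=\lfloor n/2\rfloor$ and
\[
Z_i=1(\bar Y_i<\bar Y_{i+n'})+\tfrac12\,1(\bar Y_i=\bar Y_{i+n'}),\qquad i=1,\dots,n'.
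\]
The conditional mean of $Z_i$ equals an unknown constant on $S_0$ and is smaller elsewhere. We estimate that constant by
\[
\hat a=\max_Q\Big\{\bar Z_Q-\sqrt{(q+1)(\log n')/n_Q}\Big\}.
\]
Here $Q$ ranges over the closed axis-parallel boxes that contain $n_Q\ge1$ of the points $X_1,\dots,X_{n'}$, and $\bar Z_Q$ is the average of the corresponding $Z_i$. There are at most $(n')^{2q}$ distinct subsets to examine.

Let $\tilde S$ be the result of the procedure of Section 2 applied to these $n'$ pairs, with $a=\hat a$ and $J=J_{n'}$. For $t>0$ and $\sigma>0$ define
\[
w_\mu(t)=P_X\{x:\tau_0<\mu(x)<\tau_0+t\},\qquad n_t=n\min\{1,mt^2/\sigma^2\}.
\]

\begin{theorem}\label{unknown}
In either the threshold case or the convex case, assume $P_X(S_0)\ge s>0$.
\begin{enumerate}
\item[(i)] For every $\mu$ satisfying (\ref{model}) and every error law with mean zero,
\[
\sup_{m\ge1}E\,P_X(\tilde S\sd S_0)\to0\qquad\mbox{as }n\to\infty .
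\]
\item[(ii)] Suppose the error variance is at most $\sigma^2$. There are $C$ and $n_0$, depending only on $q,K,s$, such that for all $n\ge n_0$, all $m\ge1$ and all $t$ with $n_t\ge(\log n)^3$,
\[
E\,P_X(\tilde S\sd S_0)\le C\,w_\mu(t)+C\times
\begin{cases}
n_t^{-1}\log(2n/n_t),&q=1,\\
n_t^{-2/(q+1)},&q\ge2.
\end{cases}
\]
For $q=1$ the constants depend only on $s$.
\end{enumerate}
\end{theorem}

{\bf Remark:} The estimator does not use $s$, $\sigma$ or $t$. For unknown $\tau_0$, Theorems 3.1 and 3.2 of SBM require $m\to\infty$, a finite variance, a local limit theorem for the errors, and the absence of flat stretches above the baseline. Part (i) requires none of these.

\section{Minimax Rates and Allocation of the Budget}

Fix $q\ge2$, $K\ge1$, $\sigma>0$, and $s>0$ no larger than the volume of a ball of radius $1/4$. The \emph{maximal risk} of an estimator is the supremum of its expected loss over all models of Section 3 in the convex case that have error variance at most $\sigma^2$, have $P_X(S_0)\ge s$, and satisfy the growth condition stated below. The \emph{minimax risk} is the infimum of the maximal risk over all estimators.

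A \emph{profile} is a nondecreasing function $w:(0,\infty)\to[0,1]$ that equals $1$ for large arguments. Put
\[
R_{m,n}(w)=\inf_{t>0}\{w(t)+n_t^{-2/(q+1)}\}.
\]

\begin{theorem}\label{minimax}
For all $n\ge n_0$ and $m\ge1$, the minimax risk and the maximal risk of $\tilde S$ both lie between $cR$ and $CR$ in each of the following settings.
\begin{enumerate}
\item[(i)] The growth condition is $w_\mu\le w$, where $w$ is any profile with $R=R_{m,n}(w)<(\log n)^{-2}$. The positive constants $c,C,n_0$ depend only on $q,K,s$.
\item[(ii)] The growth condition is $\mu(x)-\tau_0\ge c_1\dist(x,S_0)^\gamma$, where $c_1,\gamma>0$, and
\[
R=n^{-2/(q+1)}+N^{-2/(4\gamma+q+1)} .
\]
The constants may depend also on $\gamma,c_1,\sigma$.
\end{enumerate}
The lower bounds hold already for the uniform design and normal errors, with $\tau_0$ and $\sigma$ known. The lower bound in (ii) persists, with $c$ depending on $c_2$, if we also require $\mu(x)-\tau_0\le c_2\dist(x,S_0)^\gamma$ for a given $c_2>c_1$.
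\end{theorem}

{\bf Allocation:} For a given budget, the best possible rate in (ii) is $N^{-2/(4\gamma+q+1)}$. It is attained exactly when $m=O(N^{4\gamma/(4\gamma+q+1)})$. In particular, $m=1$ is rate-optimal for all $\gamma$ at once.

{\bf Grid designs:} The improvement over MBW does not come from randomizing the design. Take $m=1$ on a regular grid of $n$ points, with normal errors, known $\tau_0$ and $\sigma$, and the growth condition in (ii). Replace each recorded location by an independent uniform point of its grid cell, and apply the procedure of Section 2 to the $p$--values (\ref{normal}). We show in the Appendix that
\begin{equation}\label{grid}
E|\hat S\sd S_0|=O\big(n^{-1/q}+n^{-2/(4\gamma+q+1)}\big).
\end{equation}
For $q=2$ and $\gamma\ge1/4$ this is $O(n^{-2/(4\gamma+3)})$, against their $n^{-1/(2\gamma+2)}$.

\section{Concluding Discussion}

Choosing the height of the stump from the data removes the need for replication. With two or more covariates it also gives the minimax rate without knowledge of how $\mu$ leaves its baseline.

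Theorem \ref{main} is not tied to convexity. Suppose that, for each $\varepsilon$, every member of a class of regions can be approximated from inside to within mass $\varepsilon$ by one of $\exp(H\varepsilon^{-\kappa})$ known sets. For each $\lambda$, take these sets with $\varepsilon=(n\lambda^2)^{-1/(1+\kappa)}$ and give them the penalty $H\varepsilon^{-\kappa}+\log(1/\lambda)$, keeping the smallest penalty of any repeated set. Then (A2) holds with $\rho(\lambda)=(1+H)\varepsilon+\log(1/\lambda)/(n\lambda^2)$.

Some limitations remain. The constants are not optimized and the running time has high degree, so Proposition \ref{tree}(iii) does not by itself give a practical algorithm. The estimate need not be convex. Theorem \ref{minimax}(i) excludes rates slower than $(\log n)^{-2}$. Finally, we make no optimality claim for $q=1$, where our bound contains a logarithm.

\section{Appendix}

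We first prove an auxiliary theorem. It contains Theorem \ref{main} as the case of identically distributed pairs with $a=\alpha=1/2$.

\begin{theorem}\label{aux}
Let $(X_i,Z_i)$, $i\le n$, be independent, with $Z_i\in[0,1]$ and $E(Z_i\mid X_i)=\nu(X_i)$. Let $P_X$ be the average of the laws of the $X_i$, and assume (A1) or (A2). Fix a number $\alpha$, and define $\omega$ and $b$ by (\ref{omega}) with $g=\alpha-\nu$. If the procedure is run with any data-dependent level $a$, then
\[
E\,P_X(\hat S\sd S_0)\le C\Big[\min_{\lambda\in\Lambda}\{\omega(\lambda)+r(\lambda)\}+2^Jb\Big]+\Pr(|a-\alpha|>2^{-J-3}),
\]
where $C$ is an absolute constant.
\end{theorem}

{\bf Proof:} Under (A1) put $A_\lambda=S_0$, so that (\ref{approx}) holds in both cases. Let $\xi_i=Z_i-\nu(X_i)$. By independence, for every fixed set $I$ and real $c$,
\begin{equation}\label{mgf}
E\exp\{cn\Pn(I)\}\le\exp\{(e^c-1)nP_X(I)\}.
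\end{equation}

{\it Step 1: the random terms.} Define
\[
T_\lambda=\sup_{A\in\mathcal A}\Big\{\frac\lambda2\sum_i\xi_i(1_A-1_{A_\lambda})(X_i)-\frac{n\lambda^2}{32}\Pn(A\sd A_\lambda)-L(A)\Big\}.
\]
Given the design, the $\xi_i$ are independent, and Hoeffding's lemma bounds the conditional expectation of $e^{\pm\lambda\xi_i/2}$ by $e^{\lambda^2/32}$. Under (A2), summing over $A$ gives $Ee^{T_\lambda}\le1$. Under (A1), list the design points on each side of $d^0$ by increasing distance from it. On each side the successive products of $\exp(\pm\lambda\xi_i/2-\lambda^2/32)$ form a nonnegative supermartingale started at $1$, and Ville's maximal inequality applies. In both cases $\Pr(T_\lambda>t)\le2e^{-t}$.

Let $T'_\lambda=n\Pn(S_0\setminus A_\lambda)-2nP_X(S_0\setminus A_\lambda)$. By (\ref{mgf}), $Ee^{T'_\lambda}\le1$. Hence $U_\lambda=\max(T_\lambda,T'_\lambda,0)$ satisfies $\Pr(U_\lambda>t)\le3e^{-t}$. It follows that
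\begin{equation}\label{ubar}
\bar U=\sum_{\lambda\in\Lambda}\frac{\{U_\lambda-3\log(1/\lambda)\}_+}{n\lambda^2}
\quad\mbox{satisfies}\quad
E\bar U\le\sum_{\lambda\in\Lambda}\frac{3\lambda^3}{n\lambda^2}\le\frac3n .
\end{equation}
None of these variables involves $a$. Steps 2 and 3 are deterministic and take place on the event $|a-\alpha|\le2^{-J-3}$.

{\it Step 2: a single height.} Fix $\lambda\in\Lambda$, and put
\[
u=1_{\hat A_\lambda}-1_{A_\lambda},\qquad \psi=\nu-a+\lambda/2,\qquad
W_\lambda=\{x\notin S_0:g(x)<3\lambda/4\}.
\]
Let $\beta=|g|$ on $S_0$ and $\beta=(-g)_+$ elsewhere, so that $E\,\Pn\beta=b$. Since $|a-\alpha|\le\lambda/8$, we have $3\lambda/8-g\le\psi\le5\lambda/8-g$. This yields
\begin{equation}\label{point}
\psi u\le-\frac\lambda8|u|+\frac{3\lambda}4\big(1_{W_\lambda}+1_{S_0\setminus A_\lambda}\big)+\beta .
\end{equation}
To check this, note that $u(x)=-1$ forces $x\in A_\lambda\subset S_0$, where $-\psi\le-3\lambda/8+\beta$. If $u(x)=1$ and $x$ lies in $W_\lambda$ or $S_0\setminus A_\lambda$, then $\psi\le5\lambda/8+\beta$. At any other point with $u(x)=1$ we have $g\ge3\lambda/4$, so $\psi\le-\lambda/8$.

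Up to a term that does not depend on $A$, the criterion (\ref{crit}) equals
\begin{equation}\label{linear}
-2\lambda\sum_{i:X_i\in A}(Z_i-a+\lambda/2)+5L(A).
\end{equation}
Comparing $\hat A_\lambda$ with $A_\lambda$ gives
\[
5L(\hat A_\lambda)\le5L(A_\lambda)+2n\lambda\,\Pn(\psi u)+2\lambda\sum_i\xi_iu(X_i).
\]
The last term is at most $4U_\lambda+n\lambda^2\Pn|u|/8+4L(\hat A_\lambda)$. With (\ref{point}), we get
\[
L(\hat A_\lambda)+\frac{n\lambda^2}8\Pn|u|\le5L(A_\lambda)+4U_\lambda
+\frac{3n\lambda^2}2\{\Pn(W_\lambda)+\Pn(S_0\setminus A_\lambda)\}+2n\lambda\,\Pn\beta .
\]
Multiply by $8/(n\lambda^2)$ and use $\Pn(\hat A_\lambda\sd S_0)\le\Pn|u|+\Pn(S_0\setminus A_\lambda)$. Then
\begin{align}
\Pn(\hat A_\lambda\sd S_0)+\frac{L(\hat A_\lambda)}n
&\le12\Pn(W_\lambda)+13\Pn(S_0\setminus A_\lambda)+\frac{40L(A_\lambda)+32U_\lambda}{n\lambda^2}+\frac{16\Pn\beta}\lambda\nonumber\\
&\le12\Pn(W_\lambda)+40\rho(\lambda)+\frac{45U_\lambda}{n\lambda^2}+\frac{16\Pn\beta}\lambda\nonumber\\
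&\le B(\lambda)+v(\lambda),\label{single}
\end{align}
where $v=135r$ and $B(\lambda)=12\Pn(W_\lambda)+2^{J+4}\Pn\beta+45\bar U$.

{\it Step 3: the selected height.} The function $B$ is nondecreasing and $v$ is nonincreasing. Hence (\ref{single}) and the triangle inequality give $D(\lambda)\le2B(\lambda)$, and so $G(\lambda)\le3B(\lambda)+3v(\lambda)$. By the definition of $D$,
\[
\Pn(\hat S\sd\hat A_\lambda)\le
\begin{cases}
D(\hat\lambda)+2v(\lambda),&\hat\lambda\ge\lambda,\\
D(\lambda)+2v(\hat\lambda),&\hat\lambda<\lambda.
\end{cases}
\]
In either case $\Pn(\hat S\sd\hat A_\lambda)+L(\hat S)/n\le G(\hat\lambda)+2B(\lambda)+2v(\lambda)$. Since $G(\hat\lambda)\le G(\lambda)$, one more use of (\ref{single}) yields
\begin{equation}\label{selected}
\Pn(\hat S\sd S_0)+L(\hat S)/n\le6\{B(\lambda)+v(\lambda)\}\qquad\mbox{for all }\lambda\in\Lambda .
\end{equation}

{\it Step 4: from $\Pn$ to $P_X$.} Put
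\[
V=\sup_{A\in\mathcal A}\{nP_X(A\sd S_0)/2-n\Pn(A\sd S_0)-L(A)\}.
\]
Under (A2), (\ref{mgf}) with $c=-1$ gives $Ee^V\le1$. Under (A1), let $I_k^+$ and $I_k^-$ be the shortest intervals of the forms $(d^0,d]$ and $(d,d^0]$ that have mass $k/n$, when they exist. Each $A\sd S_0$ contains one of them with $k=\lfloor nP_X(A\sd S_0)\rfloor$. Therefore
\[
Ee^V\le2\sum_{k\ge0}\exp\{(k+1)/2-(1-e^{-1})k\}<\infty .
\]
So $EV_+$ is bounded by an absolute constant in both cases. On the event $|a-\alpha|\le2^{-J-3}$, (\ref{selected}) gives
\[
P_X(\hat S\sd S_0)\le12\{B(\lambda)+v(\lambda)\}+2V_+/n .
\]
Off this event the loss is at most $1$. Take expectations, and use (\ref{ubar}), $E\,\Pn(W_\lambda)=\omega(\lambda)$ and $1/n\le r(\lambda)$. \hfill$\Box$

{\bf Proof of Proposition \ref{tree}:} In this proof $C$ denotes constants that depend only on $q$.

{\it Part (i).} For any $y\in\mathbb R^{q+1}$, at most $(2j+2)^{q+1}\le(j+2)^{2q+2}$ lattice points satisfy $j\le\|z-y\|<j+1$. Thus
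\[
\sum_z(2+\|z-y\|)^{-2q-6}\le\sum_{j\ge0}(j+2)^{-4}<1/4 .
\]
Apply this with $y=0$ and $y=\hat z$. For any forecast, the sum of $e^{-{\rm cost}}$ over the values of one label is then at most $1/2$.

We claim that, for any forecasts at $Q$, the sum of $e^{-{\rm cost}}$ over all labelled subtrees rooted at $Q$ is at most $1$. This follows by induction from the smallest cubes. The labels at $Q$ contribute a factor of at most $2^{-2q}$, and each of the two options, stopping or splitting, contributes at most $1$. The claim at the root gives (i).

{\it Part (iii).} For a tree, the sum in (\ref{linear}) is additive over leaves and the cost is additive over nodes. Given labels $\mathbf z$ at $Q$, let $\Gamma(Q,\mathbf z)$ be the least contribution of a subtree rooted at $Q$, excluding the cost of $\mathbf z$. It is the smaller of the contribution of $Q$ as a leaf and, if splitting is allowed,
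\[
\sum_{Q'\ {\rm child\ of}\ Q}\ \min_{\mathbf z'}\{5\,{\rm cost}(\mathbf z'\mid\mathbf z)+\Gamma(Q',\mathbf z')\}.
\]
At the root, add five times the cost of the labels and minimize. There are $O(n)$ cubes and $O(n^{2q(q+1)})$ values of $\mathbf z$, which gives the operation count. An optimal tree has the least cost among the trees that generate its set, so its cost is $L(\hat A_\lambda)$.

{\it Part (ii).} The empty set is generated by a one-node tree of bounded cost, so assume $S\ne\emptyset$.

{\it Step 1: describing $S$ by $2q$ functions.} Let $h_S(u)=\max_{x\in S}\langle u,x\rangle$. Index the labels by pairs $k=(i,\varepsilon)$ with $i\le q$ and $\varepsilon=\pm1$, and put
\[
F_k(x)=\max\{\langle u,x\rangle-h_S(u):u\in[-1,1]^q,\ u_i=\varepsilon\}.
\]
Then $S=\bigcap_k\{F_k\le0\}$. Each $F_k$ is convex and $1$-Lipschitz for the $\ell_1$ norm, and
\begin{equation}\label{shift}
F_k(x+te_i)=F_k(x)+\varepsilon t,
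\end{equation}
where $e_i$ is the $i$th coordinate vector.

Call $k$ \emph{active} on a cube $Q$ of side $\ell$ if $|F_k(x_Q)|\le q\ell$. By the Lipschitz property, an inactive $F_k$ has a constant strict sign on $Q$, and an index active on a cube is active on its parent. By (\ref{shift}), $k$ is active on at most $2q+1$ cubes in each column of cubes of side $\ell$ parallel to $e_i$.

{\it Step 2: the total departure from linearity.} Let $\phi_{k,Q}$ be an affine function in the definition of $F_k$ that attains the maximum at $x_Q$. Define
\[
\delta_k(Q)=\sum_{v\in\{-1,1\}^q}\{F_k(x_Q+\ell v/2)-F_k(x_Q)\},\qquad
e(Q)=\ell^{q-1}\sum_{k\ {\rm active\ on}\ Q}\delta_k(Q).
\]
The function $F_k-\phi_{k,Q}$ is convex and nonnegative, and its values at the vertices of $Q$ sum to $\delta_k(Q)$. Hence
\begin{equation}\label{tangent}
0\le F_k-\phi_{k,Q}\le\delta_k(Q)\le C\ell\qquad\mbox{on the closure of }Q .
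\end{equation}
Subtracting an affine function from $F_k$ does not change $\delta_k$. So (\ref{tangent}) gives $\delta_k(Q')\le2^q\delta_k(Q)$ for a child $Q'$ of $Q$, and therefore $e(Q')\le2e(Q)$. Also $e(Q)\le C\ell^q$.

We claim that, among the cubes of side $\ell$,
\begin{equation}\label{curv}
\#\{Q:e(Q)>0\}\le C\ell^{1-q},\qquad\sum_Qe(Q)\le C\ell^2 .
\end{equation}
The first bound follows from Step 1. For the second, fix $k$ and $v\in\{-1,1\}^q$. The cubes fall into at most $q\ell^{1-q}$ maximal diagonal chains $Q,Q+\ell v,Q+2\ell v,\dots$. Along a chain, the increments of $F_k$ over successive steps $\ell v/2$ are nondecreasing and lie in $[-q\ell/2,q\ell/2]$. The second differences
\[
F_k(x_Q+\ell v/2)+F_k(x_Q-\ell v/2)-2F_k(x_Q)
\]
therefore sum to at most $q\ell$ over the chain. Summing over chains and over pairs $\pm v$ gives $\sum_Q\delta_k(Q)\le C\ell^{2-q}$.

By (\ref{shift}), $\delta_k$ is constant along each column parallel to $e_i$. Such a column has $1/\ell$ cubes, and $k$ is active on at most $2q+1$ of them. The sum of $\delta_k$ over the cubes where $k$ is active is thus at most $C\ell^{3-q}$. This proves (\ref{curv}).

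Now let $\Sigma=\sum_Q\log\{1+e(Q)/\eta\}$, where the sum runs over all dyadic cubes. By (\ref{curv}) and concavity, the cubes of side $\ell$ contribute at most
\[
C\ell^{1-q}\log(1+C\ell^{q+1}/\eta)=C\eta^{-(q-1)/(q+1)}\,t^{1-q}\log(1+Ct^{q+1}),
\]
where $t=\ell\eta^{-1/(q+1)}$. The function $t^{1-q}\log(1+Ct^{q+1})$ is $O(t^2)$ for $t\le1$. Because $q\ge2$, it is $O(t^{-1}\log(1+t))$ for $t\ge1$. Its sum over any geometric sequence with ratio $2$ is therefore at most $C$, and
\begin{equation}\label{Sigma}
\Sigma\le C\eta^{-(q-1)/(q+1)} .
\end{equation}

{\it Step 3: the tree.} Starting at the root, split $Q$ exactly when $e(Q)>\eta$. Since $e(Q)\le C\ell^q$ and $\eta\ge1/n$, all nodes have volume at least $1/(Cn)$. Each split node contributes at least $\log2$ to $\Sigma$, so there are at most $1+C\Sigma$ leaves.

If $k$ is inactive on a node $Q$, give it the label $({\rm sign}\,F_k(x_Q),0,\dots,0)$. If $k$ is active, define $y$ by $\eta f_{Q,y}=\phi_{k,Q}+\delta_k(Q)$, and give it the label
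\[
z=(\lceil y_0\rceil+q,\lceil y_1\rceil,\dots,\lceil y_q\rceil).
\]
Here $\|y\|\le C\ell^q/\eta$, so $\|z\|\le C/\eta\le Cn$. The tree is therefore allowed when $C_0$ is large enough. On the closure of $Q$ we have $0\le f_{Q,z}-f_{Q,y}\le(2q+1)\ell^{1-q}$. With (\ref{tangent}), this gives
\begin{equation}\label{sandwich}
F_k\le\eta f_{Q,z}\le F_k+\ell^{1-q}\{e(Q)+(2q+1)\eta\}.
\end{equation}

Let $A$ be the generated set. The first inequality in (\ref{sandwich}) and the choice of the inactive labels show that $A\subset S$. On a leaf $Q$ we have $e(Q)\le\eta$. So every $x\in Q\cap(S\setminus A)$ satisfies $-(2q+2)\eta\ell^{1-q}\le F_k(x)\le0$ for some active $k$. By (\ref{shift}) and Fubini's theorem, these points have volume at most $C\eta$. Summing over the leaves gives $|S\setminus A|\le C\eta(1+\Sigma)$.

{\it Step 4: the cost.} The labels of the root cost at most $C\log(2+1/\eta)$, and each inactive label costs at most $C$. Suppose $k$ is active on a child $Q'$ of a split node $Q$ of side $\ell$, with label $z'$ and forecast $\hat z$. Then $k$ is also active on $Q$. Apply (\ref{sandwich}) to both cubes, and use $e(Q')\le2e(Q)$ and $\eta<e(Q)$. This gives
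\[
|f_{Q',z'-\hat z}|\le C\ell^{1-q}e(Q)/\eta\qquad\mbox{on }Q'.
\]
For any $y$ we have $\sup_{Q'}|f_{Q',y}|\ge(\ell/2)^{1-q}\|y\|/2$, so $\|z'-\hat z\|\le Ce(Q)/\eta$. By (\ref{cost}), the labels of all the children of $Q$ together cost at most $C\log\{1+e(Q)/\eta\}$. Hence $L(A)\le C\log(2+1/\eta)+C\Sigma$. Finally, $\log(2+1/\eta)\le C\eta^{-(q-1)/(q+1)}$, and (\ref{Sigma}) completes the proof. \hfill$\Box$

The remaining proofs use a standard fact.

\begin{lemma}\label{shell}
For closed convex $S\subset[0,1]^q$ and $\delta>0$, the sets
\[
S^{-\delta}=\{x:x+[-\delta,\delta]^q\subset S\},\qquad
S^{+\delta}=(S+[-\delta,\delta]^q)\cap[0,1]^q
\]
are closed and convex, and their volumes differ from $|S|$ by at most $2q\delta$.
\end{lemma}

{\bf Proof:} Shrink or enlarge the set in one coordinate at a time, staying inside the unit cube. Each step preserves closedness and convexity, and changes the length of each section parallel to that coordinate by at most $2\delta$. \hfill$\Box$

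{\bf Proof of Theorem \ref{unknown}:} The pairs $(X_i,Z_i)$, $i\le n'$, are i.i.d. We bound the terms in Theorem \ref{aux}.

{\it Step 1: the gap.} Let $\zeta=\bar\epsilon_2-\bar\epsilon_1$ be the difference of two independent error averages. Put $\Psi(t)=\Pr(\zeta>t)+\frac12\Pr(\zeta=t)$, a nonincreasing function. Then
\[
\nu(x)=\int\Psi(\mu(x)-\mu(x'))\,P_X(dx').
\]
So $\nu$ equals a constant $\alpha$ on $S_0$ and is at most $\alpha$ elsewhere, which gives $b=0$. Suppose $\mu(x)-\tau_0\ge t>0$. Keeping only $x'\in S_0$ and using the symmetry of $\zeta$, we find
\[
g(x)\ge s\{\Psi(0)-\Psi(t)\}\ge(s/2)\Pr(|\zeta|<t).
\]
Let $\varsigma>0$ be any upper bound for $E|\bar\epsilon_1|$. By Markov's inequality, $\bar\epsilon_1$ lies in $[-2\varsigma,2\varsigma]$ with probability at least $1/2$. Divide this interval into $k=\lfloor4\varsigma/t\rfloor+1$ pieces of length less than $t$. By the Cauchy--Schwarz inequality, $\bar\epsilon_1$ and $\bar\epsilon_2$ fall in the same piece with probability at least $1/(4k)$. Hence
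\[
g(x)\ge(s/40)\min(1,t/\varsigma).
\]
Let $\lambda_t$ be the largest integer power of $2$ not exceeding the right side. Then $\omega(\lambda_t)\le w_\mu(t)$.

{\it Step 2: the level.} There is a closed box $Q_0\subset S_0$ with $P_X(Q_0)\ge s_1$, where $s_1>0$ depends only on $q,K,s$. For $q=1$ take $Q_0=S_0$ and $s_1=s$. For $q\ge2$ put $\delta=1/\lceil4qK/s\rceil$. Lemma \ref{shell} gives $P_X(S_0^{-\delta})\ge s/2$. So some grid cube of side $\delta$ meets $S_0^{-\delta}$ in mass at least $s\delta^q/2$, and this cube lies in $S_0$.

Apply Hoeffding's inequality conditionally on the design, with a union bound over the at most $(n')^{2q}$ subsets cut out by boxes. With probability at least $1-2/(n')^2$, every $\bar Z_Q$ is within $\{(q+1)(\log n')/n_Q\}^{1/2}$ of its conditional mean. By the Chernoff bound, $n_{Q_0}\ge n's_1/2$ with probability at least $1-e^{-n's_1/8}$. On both events,
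\[
\alpha-2\sqrt{2(q+1)(\log n')/(n's_1)}\le\hat a\le\alpha .
\]
For large $n$ we have $(\log n')/\sqrt{n'}\le2^{-J}\le2(\log n')/\sqrt{n'}$. Thus $\Pr(|\hat a-\alpha|>2^{-J-3})\le1/n'$ for $n\ge n_0$.

{\it Step 3: conclusion.} With $r$ computed for the sample size $n'$, Theorem \ref{aux} now gives
\begin{equation}\label{final}
E\,P_X(\tilde S\sd S_0)\le C\{w_\mu(t)+r(\lambda_t)\}\qquad\mbox{whenever }\lambda_t\ge2^{-J}.
\end{equation}

For (i), take $\varsigma=1+E|\epsilon_{11}|$, so that $\lambda_t$ does not depend on $m$ or $n$. Let $n\to\infty$ and then $t\downarrow0$, noting that $w_\mu(t)\downarrow0$.

For (ii), take $\varsigma=\sigma/\sqrt m$. Then $s/80<\lambda_t\sqrt{n/n_t}\le s/40$. Since $n_t\ge(\log n)^3$, we have $\lambda_t\ge2^{-J}$ after enlarging $n_0$. Moreover $n'\lambda_t^2\asymp n_t$ and $\log(1/\lambda_t)\le C\log(2n/n_t)$. This settles the case $q=1$. For $q\ge2$, use in addition
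\[
\log(2n/n_t)\le C\log n\le Cn_t^{1/3}\le Cn_t^{(q-1)/(q+1)},
\]
which gives $r(\lambda_t)\le Cn_t^{-2/(q+1)}$ in (\ref{final}). \hfill$\Box$

{\bf Proof of Theorem \ref{minimax}:}

{\it Upper bounds.} In (i), every $t$ with $w(t)+n_t^{-2/(q+1)}<(\log n)^{-2}$ has $n_t\ge(\log n)^{q+1}\ge(\log n)^3$. Apply Theorem \ref{unknown}(ii) and take the infimum over these $t$. In (ii), Lemma \ref{shell} gives $w_\mu(t)\le2qK(t/c_1)^{1/\gamma}$. Take $t=N^{-2\gamma/(4\gamma+q+1)}$. Then $n_t=\min\{n,N^{(q+1)/(4\gamma+q+1)}/\sigma^2\}$, which exceeds $(\log n)^3$ for large $n$, uniformly in $m$. Theorem \ref{unknown}(ii) gives the claim.

{\it A common construction for the lower bounds.} We use Assouad's method with spherical caps, as is usual for a jump (see Brunel, 2013). Take the uniform design and $N(0,\sigma^2)$ errors, and let $\mathbb B$ be the closed ball inscribed in the unit cube. For $0<h\le1/4$, an open half-space cuts from $\mathbb B$ a cap of height $h$, with angular radius of order $\sqrt h$ and volume of order $h^{(q+1)/2}$. By packing the sphere, choose $M\asymp h^{-(q-1)/2}$ disjoint caps $H_1,\dots,H_M$ of this height. For $\theta\in\{0,1\}^M$ put
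\[
S_\theta=\mathbb B\setminus\bigcup_{j:\theta_j=1}H_j .
\]
This set is closed and convex, and contains the concentric ball of radius $1/2-h\ge1/4$.

Suppose $\mu_\theta$ has baseline region $S_\theta$. Suppose also that, whenever $\theta$ and $\theta'$ differ in one coordinate, $|\mu_\theta-\mu_{\theta'}|$ is at most $t$ and vanishes outside a set of volume at most $v_0$, where
\begin{equation}\label{close}
v_0\,n_t\le1/2 .
\end{equation}
The Hellinger affinity between the two laws of $(X_1,Y_{11},\dots,Y_{1m})$ is then
\[
\int_{[0,1]^q}\exp\{-m(\mu_\theta-\mu_{\theta'})^2/(8\sigma^2)\}\,dx\ge1-\frac{v_0n_t}n\ge1-\frac1{2n}.
\]
The affinity for the whole sample is thus at least $1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity, hence to at least $1/8$. For any estimator $\hat S$ and any $x\in H_j$, the indicator $1(x\in\hat S)$ is a test of $\theta_j$. Integrating over $x$ and averaging over $\theta$ gives
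\begin{equation}\label{assouad}
\max_\theta E_\theta|\hat S\sd S_\theta|\ge\frac1{16}\sum_j|H_j|\ge ch .
\end{equation}

{\it Lower bound in (i).} There is $t>0$ with
\[
w(t)\ge R/2,\qquad n_t\le(R/2)^{-(q+1)/2}.
\]
Indeed, if $R\le2n^{-2/(q+1)}$, any $t$ with $w(t)=1$ will do. Otherwise, solve $n_t^{-2/(q+1)}=R/2$; the definition of $R$ then forces $w(t)\ge R/2$.

Choose $t_1\ge t$ with $w(t_1)=1$. Let $\mu_\theta-\tau_0$ equal $0$ on $S_\theta$, $t$ on $\mathbb B\setminus S_\theta$, and $t_1$ outside $\mathbb B$. Take $h=c'R$ with $c'=c'(q)$ small. Then $|\mathbb B\setminus S_\theta|\le Ch\le R/2$. So $w_{\mu_\theta}(u)$ is zero for $u\le t$, is at most $R/2\le w(u)$ for $t<u\le t_1$, and is at most $1=w(u)$ for $u>t_1$. Thus $\mu_\theta$ satisfies the growth condition. Condition (\ref{close}) holds with $v_0=Ch^{(q+1)/2}$ when $c'$ is small, and (\ref{assouad}) applies.

{\it Lower bound in (ii).} Fix $c_2>c_1$ and put
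\[
\mu_\theta(x)=\tau_0+\max\{c_1\dist(x,S_\theta)^\gamma,\ c_2\dist(x,\mathbb B)^\gamma\}.
\]
We have $\dist(x,\mathbb B)\le\dist(x,S_\theta)\le\dist(x,\mathbb B)+h$. In particular, $\mu_\theta$ satisfies both the lower and the upper growth condition. Choose $\kappa$ with $c_1(\kappa+1)^\gamma\le c_2\kappa^\gamma$. Where $\dist(x,\mathbb B)\ge\kappa h$, the second term attains the maximum, so $\mu_\theta(x)$ does not depend on $\theta$. Elsewhere $\dist(x,S_\theta)\le(\kappa+1)h$ and $0\le\mu_\theta(x)-\tau_0\le Ch^\gamma$.

Let $S_{\theta'}=S_\theta\setminus H_j$. If $\mu_\theta(x)\ne\mu_{\theta'}(x)$, the point of $S_\theta$ nearest to $x$ must lie in $H_j$, so $x$ is within $(\kappa+1)h$ of $H_j$. All such points lie in a cylinder of height $Ch$ and radius $C\sqrt h$. We may therefore take $t=Ch^\gamma$ and $v_0=Ch^{(q+1)/2}$, which gives
\[
v_0n_t\le C\min\{nh^{(q+1)/2},\ Nh^{(4\gamma+q+1)/2}\}.
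\]
Thus (\ref{close}) holds for $h=c'\max\{n^{-2/(q+1)},N^{-2/(4\gamma+q+1)}\}$ with $c'$ small, and (\ref{assouad}) completes the proof. \hfill$\Box$

{\bf Proof of (\ref{grid}):} Let $\delta=n^{-1/q}$ be the side of a grid cell, and let $x^*$ be the grid point of the cell that contains $x$. The new locations are independent and their average law is uniform. The conditional mean of the $p$--values is $\nu(x)=\nu_1(x^*)$, with $\nu_1$ as in (\ref{normal}).

Apply Theorem \ref{aux} with $a=\alpha=1/2$ and with the convex set $S_0^{-\delta}$ in place of $S_0$. The function $g$ vanishes on this set, and everywhere $g(x)\ge c\min\{1,\dist(x^*,S_0)^\gamma\}$. Hence $b=0$, and Lemma \ref{shell} gives $\omega(\lambda)\le C(\delta+\lambda^{1/\gamma})$ for small $\lambda$. Choose $\lambda\in\Lambda$ of order $n^{-2\gamma/(4\gamma+q+1)}$, which is possible for large $n$. Then $\lambda^{1/\gamma}$ and $r(\lambda)$ are both $O(n^{-2/(4\gamma+q+1)})$. Adding $|S_0\setminus S_0^{-\delta}|\le2q\delta$ gives (\ref{grid}). \hfill$\Box$

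\section*{References}
\begin{small}
Barron, A. and Cover, T. (1991). Minimum complexity density estimation. {\it IEEE Trans. Inform. Theory} 37.

Binev, P., Cohen, A., Dahmen, W. and DeVore, R. (2014). Classification algorithms using adaptive partitioning. {\it Ann. Statist.} 42.

Birman, M. and Solomjak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\it Mat. Sb.} 73.

Brunel, V.-E. (2013). Adaptive estimation of convex polytopes and convex sets from noisy data. {\it Electron. J. Stat.} 7. arXiv:1211.3224.

Chandrasekaran, V., Wakin, M., Baron, D. and Baraniuk, R. (2009). Representation and compression of multidimensional piecewise functions using surflets. {\it IEEE Trans. Inform. Theory} 55.

Donoho, D. (1999). Wedgelets: nearly minimax estimation of edges. {\it Ann. Statist.} 27.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.} 39.

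Hu\v{s}kov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Korostelev, A. and Tsybakov, A. (1993). {\it Minimax Theory of Image Reconstruction}. Springer.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. {\it Electron. J. Stat.} 7, 2477--2515.

Mallik, A., Banerjee, M. and Woodroofe, M. (2013). Baseline zone estimation in two dimensions. arXiv:1312.6414.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. {\it Biometrika} 98. arXiv:1106.1916.

Mammen, E. and Tsybakov, A. (1995). Asymptotical minimax recovery of sets with smooth boundaries. {\it Ann. Statist.} 23.

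Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. {\it Ann. Statist.} 23.

Sen, B., Banerjee, M. and Michailidis, G. (2010). Threshold estimation based on a $P$-value framework. arXiv:1008.4316.

Tsybakov, A. (1997). On nonparametric estimation of density level sets. {\it Ann. Statist.} 25.

Tsybakov, A. (2004). Optimal aggregation of classifiers in statistical learning. {\it Ann. Statist.} 32.

Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. {\it Ann. Statist.} 43.
\end{small}

\end{document}
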